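# An exponential depth hierarchy for multi-composed convex functions built from maxima and low-dimensional atoms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a chain of compositions of simple convex increasing functions cannot in general be shortened by even one layer, unless its size becomes exponential in a power of the original size. The layers consist of atoms and of maxima of any number of atoms, where an atom is an arbitrary lower semicontinuous, cone-convex and cone-increasing function of at most $r$ variables. For all $n,m\ge2$, the optimal value of an $n$-stage stochastic program with $m$ actions and $m$ outcomes per stage, seen as a function of its rewards, has $n$ layers and at most $nm^4$ atoms. Every function with $n-1$ layers and $N$ atoms that approximates it uniformly on a unit simplex within $1/(40nm^{n+4})$ satisfies $\ln N+rn\ln m\ge\gamma\sqrt m/n^4$, where $\gamma>0$ is an absolute constant. For a steeper variant with values in $[-1,0]$ the same holds at the accuracy $1/(40nm^5)$. The proof rests on a dual formula for Jensen gaps and needs no regularity condition and no bound on the weights. We give applications to fractional and entropy models.

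**Key words:** multi-composed functions, conjugate functions, Jensen gap, depth hierarchy, input convex neural networks, communication complexity

## 1 Introduction and preliminaries

Wanka and Wilfer [18] and Grad, Wanka and Wilfer [7] developed a duality theory for objective functions $f\circ F^1\circ\dots\circ F^n$ whose links are convex and increasing with respect to ordering cones. In their dual problems each link has its own conjugate and its own multiplier. Splitting methods such as [5, 19] exploit this separation, and their cost grows with the length of the chain.

This raises the question whether long chains are ever needed. Formally they are not, since $F^1\circ\dots\circ F^n$ is a single cone-convex function. Separate processing is useful, however, only when the links are made of simple functions, such as the ratios and entropy terms in [7] or the atoms of disciplined convex programming [8]. So the question is whether a chain of simple links can be replaced by a shorter one, if other simple functions, more components and a small error are allowed.

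We prove that the answer is negative for every length $n\ge2$, even if only one link is to be saved (Theorem 3.1). The shorter chain may use maxima of arbitrarily many terms, arbitrary weights and ordering cones, and all lower semicontinuous convex increasing functions of at most $r$ variables. Our example has $M\le nm^4$ variables and $M$ atoms. For fixed $n$ and $r$, approximating it with $n-1$ layers to a suitable inverse polynomial accuracy takes $\exp(\Omega(M^{1/8}))$ atoms. A lower bound exponential in a power of $M$ persists when $n$ and $r$ are as large as $m^{1/16}$. In that range we need either an exponentially small error or a bounded target with an exponentially large Lipschitz constant.

The closest results concern input convex neural networks [1], which are special multi-composed functions. The depth lower bounds in [2, 3] use the indecomposability of certain polytopes and apply to maxima with few arguments. They cannot extend to our setting, where one layer already represents every finite polyhedral convex function. The size lower bounds in [10, 11] hold for maxout networks of any depth, and thus do not separate depths. Safran [17] separates adjacent depths of unrestricted ReLU networks, for distributions spread over an exponentially large region. For Boolean functions, depth hierarchies are known for monotone threshold circuits [9] and monotone circuits [14, 15, 16]. We know of no earlier exponential separation of adjacent depths for the approximation of convex functions with unrestricted maxima and arbitrary convex atoms.

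The $\varepsilon$-optimality conditions in [7] split an error into nonnegative Young–Fenchel gaps, one for each link. In Section 2 we split the Jensen gap in the same way, and turn a chain with $k$ layers into a randomized communication protocol with $2k+1$ short messages. The passage from layers to messages goes back to Karchmer and Wigderson [12] and Nisan and Wigderson [14]. In Section 3 we show that $2n-1$ short messages do not suffice for a search problem modelled on that of Raz and McKenzie [15]. Section 4 contains the applications.

We now fix the framework. All spaces are finite-dimensional. A space $Y$ ordered by a convex cone $K$ is extended by a greatest element $+\infty$, and $K^*$ is the dual cone. For $g:\mathbb R^d\to Y\cup\{+\infty\}$ and $z^*\in K^*$ we write $(z^*g)(u)=\langle z^*,g(u)\rangle$, where $\langle z^*,+\infty\rangle=+\infty$. The conjugate of this function is $(z^*g)^*$. We put $[m]=\{1,\dots,m\}$.

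**Definition 1.1.** Let $\mathbb R^d$ and $Y$ be ordered by convex cones $C$ and $K$. A proper function $g:\mathbb R^d\to Y\cup\{+\infty\}$ is an *atom of arity $d$* if it is $K$-convex and $(C,K)$-increasing on $\mathbb R^d$, and $(z^*g)$ is lower semicontinuous for all $z^*\in K^*\setminus\{0\}$.

**Definition 1.2.** Let $S\subseteq\mathbb R^M$ be convex and $k,N,r\ge1$. A function $\varphi:S\to\mathbb R$ is *$(k,N,r)$-composed* if

$$\varphi(x)=A_0(x)+\sum_j\langle z_j^*,h_j(x)\rangle ,\qquad z_j^*\in K_j^*,\tag{1}$$

where $A_0$ is affine and the *components* $h_j:S\to Y_j$, with $Y_j$ ordered by $K_j$, are arranged in at most $k$ layers and have the form

$$h_j(x)=\max_{l\in L_j}g_{jl}(u_{jl}(x)),\qquad u_{jl}(x)=A_{jl}(x)+\sum_{i\prec j}B_{jli}h_i(x).\tag{2}$$

Here $i\prec j$ means that $h_i$ lies in a lower layer than $h_j$, and the following is required.

- The $g_{jl}$ are atoms of arity at most $r$, with cones $C_{jl}$ and $K_j$. There are at most $N$ of them altogether.
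- The $A_{jl}$ are affine, and the $B_{jli}$ are linear with $B_{jli}(K_i)\subseteq C_{jl}$.
- If $L_j$ is a singleton, the maximum is omitted. Otherwise $Y_j=\mathbb R$ and $K_j=\mathbb R_+$.

**Remark 1.1.** Such a function is a chain as in [7], with an affine outer function and $k$ further links. Each link copies its argument and appends the components of one layer. The intermediate spaces are ordered by cones $\{0\}\times\prod_jK_j$. By induction over the layers, every $h_j$ is $K_j$-convex on $S$.

Next we define the functions to be approximated. Let $n,m\ge2$, and consider the sets of *states* $S_0=\{o\}$ and $S_t=\{t\}\times[m]\times[m]$, $t=1,\dots,n$. There is one variable $x_{s,s'}$ for each pair $(s,s')\in S_{t-1}\times S_t$, so the number of variables is $M=m^2+(n-1)m^4\le nm^4$. Put $V_s=0$ for $s\in S_n$. For $s\in S_{t-1}$ and $w\in[m]$ put

$$H_{s,w}(x)=\max_{a\in[m]}\big\{x_{s,(t,w,a)}+V_{(t,w,a)}(x)\big\},\qquad V_s(x)=\frac1m\sum_{w=1}^mH_{s,w}(x).\tag{3}$$

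This is Bellman's recursion for a program in which, at each stage, a uniformly distributed outcome $w$ is observed and an action $a$ is then chosen. We define

$$f=V_o,\qquad \widetilde f=\frac1m\sum_{w=1}^m\max\{-1,\;m^{n-1}H_{o,w}\}.$$

With the identity as the only atom, $f$ is $(n,M,1)$-composed. Merging the truncation into the last maximum shows that $\widetilde f$ is $(n,M+m,1)$-composed. The function $f$ is positively homogeneous and $1$-Lipschitz for the $\ell_1$ norm. We consider both functions on the simplex

$$\Delta=\operatorname{conv}\{v_1,\dots,v_M\},\qquad v_k=-e_k,$$

where $e_k$ is the $k$-th unit vector. On $\Delta$ both take values in $[-1,0]$.

We close this section with a standard consequence of Auerbach's maximal determinant argument.

**Lemma 1.1.** *Let $T\subseteq\mathbb R^d$ be finite and $0<\kappa\le1$. There is a set $T'\subseteq T$ with $|T'|\le(3d/\kappa)^d$ such that for every $y\in T$ some $y'\in T'$ satisfies $|\ell(y)-\ell(y')|\le\kappa\max_T|\ell|$ for all linear functionals $\ell$.*

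**Proof.** Among the bases of $\operatorname{span}T$ contained in $T$, choose one whose determinant has maximal modulus. By Cramer's rule, all points of $T$ have coordinates in $[-1,1]$ with respect to it. Divide the coordinate cube into at most $\lceil2d/\kappa\rceil^d$ boxes of side at most $\kappa/d$, and keep one point of $T$ from each box that meets $T$. Two points in the same box differ by a combination of at most $d$ elements of $T$ with coefficients of modulus at most $\kappa/d$. □

## 2 Duality for Jensen gaps of multi-composed functions

Throughout this section $\varphi$ is $(n-1,N,r)$-composed on $\Delta$. For $\xi\in\mathbb R^M_+\setminus\{0\}$ let $|\xi|=\sum_k\xi_k$ and $x_\xi=\sum_k\xi_kv_k/|\xi|$. The *Jensen gap* of a function $h$ on $\Delta$ is

$$J_h(\xi)=\sum_{k=1}^M\xi_kh(v_k)-|\xi|\,h(x_\xi),\qquad J_h(0)=0 .$$

It is linear in $h$ and vanishes for affine $h$. We abbreviate $J_j=J_{h_j}$.

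**Lemma 2.1.** *For every $z^*\in K_j^*$, the function $\langle z^*,J_j(\cdot)\rangle$ is nonnegative, positively homogeneous and increasing on $\mathbb R^M_+$.*

**Proof.** Homogeneity is clear. The convexity of $\langle z^*,h_j(\cdot)\rangle$ gives nonnegativity. It also gives superadditivity, because for nonzero $\xi,\xi'$

$$J_j(\xi+\xi')-J_j(\xi)-J_j(\xi')=|\xi|h_j(x_\xi)+|\xi'|h_j(x_{\xi'})-|\xi+\xi'|h_j(x_{\xi+\xi'}).$$

A nonnegative superadditive function is increasing. □

Fix a component $h_j$ and $z^*\in K_j^*\setminus\{0\}$. A *dual pair* for $(j,z^*)$ is a pair $\pi=(l,y^*)$ with $l\in L_j$ and $y^*\in\operatorname{dom}(z^*g_{jl})^*$. We attach to it the numbers

$$\varepsilon_k=\langle z^*,h_j(v_k)\rangle+(z^*g_{jl})^*(y^*)-\langle y^*,u_{jl}(v_k)\rangle,\qquad k=1,\dots,M,$$

and the function

$$\Phi_\pi(\xi)=\sum_{k=1}^M\varepsilon_k\xi_k+\sum_{i\prec j}\langle B_{jli}^*y^*,J_i(\xi)\rangle .\tag{4}$$

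**Theorem 2.1.** *For every dual pair one has $\varepsilon_k\ge0$ and $B_{jli}^*y^*\in K_i^*$. Hence every term in (4) is nonnegative, positively homogeneous and increasing in $\xi$. Moreover,*

$$\langle z^*,J_j(\xi)\rangle=\inf_\pi\Phi_\pi(\xi)\qquad\text{for all }\xi\in\mathbb R^M_+.$$

**Proof.** Since $\langle z^*,h_j(v_k)\rangle\ge(z^*g_{jl})(u_{jl}(v_k))$, the Young–Fenchel inequality gives $\varepsilon_k\ge0$. For $u\in\operatorname{dom}g_{jl}$, $c\in C_{jl}$ and $t\ge0$, monotonicity yields

$$(z^*g_{jl})^*(y^*)\ge\langle y^*,u-tc\rangle-(z^*g_{jl})(u).$$

Letting $t\to\infty$ shows that $y^*\in C_{jl}^*$, and therefore $B_{jli}^*y^*\in K_i^*$. Lemma 2.1 now applies to the terms in (4).

Let $\xi\neq0$. By (2), the Jensen gap of $u_{jl}$ equals $\sum_{i\prec j}B_{jli}J_i$. Inserting this in (4) gives

$$\Phi_\pi(\xi)=\sum_k\xi_k\langle z^*,h_j(v_k)\rangle-|\xi|\big[\langle y^*,u_{jl}(x_\xi)\rangle-(z^*g_{jl})^*(y^*)\big].\tag{5}$$

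By the Fenchel–Moreau theorem, the supremum of the bracket over $y^*$ is $(z^*g_{jl})(u_{jl}(x_\xi))$. The maximum of these values over $l$ is $\langle z^*,h_j(x_\xi)\rangle$. □

**Remark 2.1.** The affine maps $A_{jl}$ have coefficients of both signs, but (4) has only nonnegative terms. Hertrich and Loho [10, Proposition 3.2] obtain a similar effect, by subtracting linear functions, for maxout networks that represent an increasing function exactly. We shall not need the infimum in Theorem 2.1 to be attained, which is why no regularity condition appears.

Let $0<\eta<1$ and let $\mathcal A\subseteq\{\eta,1\}^M$ be nonempty. The next statement shows that a short list of dual pairs serves all of $\mathcal A$, however the atoms and weights are scaled.

**Lemma 2.2.** *Suppose that $G=\langle z^*,J_j(\cdot)\rangle$ is positive on $\mathcal A$. Then there is a list of at most*

$$Q_0=N\big(12n(r+2)/\eta^2\big)^{r+2}$$

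*dual pairs for $(j,z^*)$ such that for each $\xi\in\mathcal A$ some listed pair $\pi$ satisfies $\Phi_\pi(\xi)\le(1+1/n)G(\xi)$.*

**Proof.** By Theorem 2.1, for each $\xi\in\mathcal A$ we can choose a pair $\pi(\xi)$ with $\Phi_{\pi(\xi)}(\xi)\le(1+\frac1{2n})G(\xi)$. Any $\xi,\xi'\in\mathcal A$ satisfy $\xi\le\xi'/\eta$ and $\xi'\le\xi/\eta$. Consequently

$$0\le\Phi_{\pi(\xi')}(\xi)\le\eta^{-1}\Phi_{\pi(\xi')}(\xi')\le2\eta^{-1}G(\xi')\le2\eta^{-2}G(\xi).\tag{6}$$

For $l\in L_j$, let $T_l$ be the set of the vectors $(1,y^*,(z^*g_{jl})^*(y^*))$ belonging to chosen pairs $(l,y^*)$. These vectors have at most $r+2$ entries. For fixed $\xi$ and $l$, formula (5) shows that $\Phi_\pi(\xi)$ is a linear functional of this vector.

Apply Lemma 1.1 to each $T_l$ with $\kappa=\eta^2/(4n)$, and list the pairs that are kept. By (6), replacing $\pi(\xi)$ with its listed representative changes the value at $\xi$ by at most $G(\xi)/(2n)$. □

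A *protocol* is run by two players, A and B, each of whom sees only their own input. They send messages alternately. Each message depends on the sender's input and on the earlier messages, and in a randomized protocol also on random choices. The output is a function of the messages. We call the protocol *$(q,Q)$-bounded* if B starts, there are $q$ messages, and each message has at most $Q$ possible values given the earlier ones.

**Theorem 2.2.** *Let $\mathcal B\subseteq\{0,1\}^M$, and suppose that $J_\varphi(\zeta)>0$ and $J_\varphi(\xi)\le J_\varphi(\zeta)/6$ for all $\xi\in\mathcal A$ and $\zeta\in\mathcal B$. Put $Q=\max\{Q_0,M+N\}$. There is a randomized $(2n-1,Q)$-bounded protocol which, when A holds $\xi\in\mathcal A$ and B holds $\zeta\in\mathcal B$, outputs with probability at least $1/2$ an index $k$ with $\xi_k=\eta$ and $\zeta_k=1$.*

**Proof.** The players maintain a function $\Phi$, known to both, with $\Phi(\zeta)>0$. It is a sum of at most $M+N$ terms of the form $\varepsilon_k\langle e_k,\cdot\rangle$ with $\varepsilon_k\ge0$, or $\langle z^*,J_j(\cdot)\rangle$ with $z^*\in K_j^*$. By (1) they can start with $\Phi=J_\varphi$.

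Player B chooses a term $G$ of $\Phi$ with probability $G(\zeta)/\Phi(\zeta)$ and announces it. If it is the term of a coordinate $k$, the output is $k$.

Otherwise $G=\langle z^*,J_j(\cdot)\rangle$ and $G(\zeta)>0$. Then $z^*\ne0$, and $G$ is positive on $\mathcal A$ because every element of $\mathcal A$ dominates $\eta\zeta$. Player A announces a pair $\pi$ from the list in Lemma 2.2 with $\Phi_\pi(\xi)\le(1+1/n)G(\xi)$. The players continue with $\Phi_\pi$, which satisfies $\Phi_\pi(\zeta)\ge G(\zeta)>0$ by Theorem 2.1.

The function $\Phi_\pi$ involves only components below $h_j$. Thus A speaks at most $n-1$ times. After padding with empty messages there are exactly $2n-1$ messages.

Consider the ratio of the values of the current function at $\xi$ and at $\zeta$. A message of B does not increase its expectation, since

$$\sum_{G:\,G(\zeta)>0}\frac{G(\zeta)}{\Phi(\zeta)}\cdot\frac{G(\xi)}{G(\zeta)}\le\frac{\Phi(\xi)}{\Phi(\zeta)} .$$

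A message of A multiplies it by at most $1+1/n$. The output $k$ always has $\zeta_k=1$, and the final ratio is $\xi_k$. Hence $\mathbb E\,\xi_k\le e/6<1/2$, so $\xi_k=1$ has probability less than $1/2$. □

## 3 The depth hierarchy

We first choose the sets $\mathcal A$ and $\mathcal B$. Let $\eta=1/(20nm^n)$.

Player A holds a map $\alpha:[n]\times[m]\to[m]$. A state $(t,w,a)$ is *selected* if $a=\alpha(t,w)$, and $o$ is always selected. Put $\xi^\alpha_{s,s'}=\eta$ if $s$ and $s'$ are both selected, and $\xi^\alpha_{s,s'}=1$ otherwise.

Player B holds a map $\beta:S_0\cup\dots\cup S_{n-1}\to[m]\cup\{\bot\}$. A state $s\notin S_n$ is *live* if $\beta(s)\ne\bot$, and no state of $S_n$ is live. For $s'=(t,w,a)$ put $\zeta^\beta_{s,s'}=1$ if $\beta(s)=w$ and $s'$ is not live, and $\zeta^\beta_{s,s'}=0$ otherwise.

Let $\mathcal A$ consist of all $\xi^\alpha$, and let $\mathcal B$ consist of those $\zeta^\beta$ for which $o$ is live.

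**Lemma 3.1.** *For $\xi\in\mathcal A$ and $\zeta\in\mathcal B$ one has*

$$J_f(\xi)\le\frac{1}{20m^n},\qquad J_f(\zeta)\ge\frac1{m^n},\qquad J_{\widetilde f}(\xi)\le\frac1{20m},\qquad J_{\widetilde f}(\zeta)\ge\frac1m .$$

**Proof.** As $m\ge2$, backward induction shows that all functions in (3) vanish at every vertex $v_k$. Write $\widehat H_{s,w}(\xi)=-H_{s,w}(-\xi)$ and $\widehat V_s(\xi)=-V_s(-\xi)$. These functions are nonnegative on $\mathbb R^M_+$ and obey (3) with minima in place of maxima. By homogeneity,

$$J_f=\widehat V_o,\qquad J_{\widetilde f}(\xi)=\frac1m\sum_w\min\{|\xi|,\,m^{n-1}\widehat H_{o,w}(\xi)\}.$$

Choosing $a=\alpha(t,w)$ in every minimum gives $\widehat H_{o,w}(\xi^\alpha)\le n\eta$. This proves both upper bounds.

Let $s\in S_{t-1}$ be live and $w=\beta(s)$. For every $a$, either the state $(t,w,a)$ is live or $\zeta^\beta_{s,(t,w,a)}=1$. Backward induction therefore gives $\widehat H_{s,w}(\zeta^\beta)\ge m^{-(n-t)}$ and $\widehat V_s(\zeta^\beta)\ge m^{-(n-t+1)}$. For $s=o$ this shows in particular that $|\zeta^\beta|\ge1$, and both lower bounds follow. □

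Call $(s,s')$ a *solution* if $\xi^\alpha_{s,s'}=\eta$ and $\zeta^\beta_{s,s'}=1$. The two inputs determine a *path* by

$$s_0=o,\qquad w_t=\beta(s_{t-1}),\qquad s_t=(t,w_t,\alpha(t,w_t)),$$

which continues as long as its states are live. Let $E$ be the event that $s_0,\dots,s_{n-1}$ all exist and are live. On $E$, every solution $(s,s')$ is of one of two kinds. Either $(s,s')=(s_{n-1},s_n)$, or $s=(t,w,a)$ is a selected live state with $w\ne w_t$. We call such a state *stray*.

We refer to the entries $\alpha(t,w)$ and $\beta(s)$ as *cells*. Let $\rho=m^{-1/2}$, and let $\mu$ be the distribution under which all cells are independent, each $\alpha(t,w)$ is uniform on $[m]$, and each $\beta(s)$ takes every value in $[m]$ with probability $\rho/m$. Then $\mu(E)=\rho^n$.

**Lemma 3.2.** *Suppose that a deterministic $(2n-1,Q)$-bounded protocol outputs a solution with probability at least $1/2$ under $\mu(\cdot\mid E)$. Then*

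$$\ln Q+n\ln m\ge\gamma_0\sqrt m/n^4,$$

*where $\gamma_0>0$ is an absolute constant.*

The proof uses the density-restoring partitions of Göös, Pitassi and Watson [6], which were applied to pointer chasing in [13]. As in [4], the resulting estimates are multiplicative. This allows us to condition on the rare event $E$.

**Proof.** Number the messages $0,\dots,2n-2$. Denote by $c_0,\dots,c_{2n-1}$ the cells read along the path. Thus $c_{2t}$ is the cell $\beta(s_t)$ and $c_{2t-1}$ is the cell $\alpha(t,w_t)$. The location of $c_j$ is determined by the contents of $c_0,\dots,c_{j-1}$, provided none of them is $\bot$.

The sender of message $j$ owns $c_j$. We append the content of $c_j$ to this message whenever $c_j$ exists. Each message now has at most $Q'=(m+1)Q$ values. Put

$$\Lambda=e^{1/(2n+2)},\qquad\tau=\frac{\rho^n}{16n},\qquad p=(2n-1)(2n+2)\ln(Q'/\tau).$$

*Step 1: refining the protocol.* Consider a set $R$ of inputs of one player, together with a set of *fixed* cells that are constant on $R$. Call it *structured* if

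$$\mu(\sigma\mid R)\le\Lambda^{|U|}\mu(\sigma)\tag{7}$$

for every set $U$ of unfixed cells of that player and every assignment $\sigma$ to $U$. Its *deficiency* is $\ln(\mu(Z)/\mu(R))\ge0$, where $Z$ is the set of all inputs of that player that agree with $R$ on the fixed cells. Initially both players have their full input sets, no fixed cells and deficiency $0$.

When a player with current set $R$ speaks, divide $R$ into classes according to the message. Treat each class by repeating the following operation, in which $R'$ is the part of the class that is still left.

- If $\mu(R')<\tau\mu(R)/Q'$, discard $R'$ and stop.
- Otherwise choose an inclusion-maximal set $U$ of unfixed cells that has an assignment $\sigma$ with $\mu(\sigma\mid R')\ge\Lambda^{|U|}\mu(\sigma)$. The empty set qualifies, so $U$ exists. Split off the inputs in $R'$ that agree with $\sigma$, and declare the cells of $U$ fixed on this part.

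By maximality, each part that is split off is structured. Its measure is at least $(\tau/Q')\mu(R)\Lambda^{|U|}\mu(\sigma)$. Hence its deficiency exceeds that of $R$ by at most $\ln(Q'/\tau)-|U|\ln\Lambda$. Since deficiencies are nonnegative, the two players together never have more than $p$ fixed cells. Each message discards a set of probability at most $\tau$, so the total discarded probability is at most $\rho^n/8$.

After message $j$, the remaining pairs of inputs are partitioned into products of two structured sets, which we call *$j$-rectangles*. Messages $0,\dots,j$ are constant on each of them. Conditionally on a rectangle the two inputs are independent. Thus (7) holds on the rectangle for sets $U$ containing unfixed cells of both players.

*Step 2: the basic estimate.* Let $E_j$ be the event that the input survives message $j$ and that, for each $i\le j$, the cell $c_i$ exists, does not contain $\bot$, and was unfixed before message $i$. This event is a union of $j$-rectangles. Let $b_j\le j+1$ be the number of even integers in $\{0,\dots,j\}$. Applying (7) before each message of B gives

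$$\mu(E_j)\le(\Lambda\rho)^{b_j}.\tag{8}$$

Fix a $j$-rectangle in $E_j$. A *continuation* is a sequence of values in $[m]$ for $c_{j+1},\dots,c_{2n-1}$. It determines the locations of these cells, which are distinct, and so it is an assignment to $2n-1-j$ cells. The $\mu$-probabilities of all continuations sum to $\rho^{n-b_j}$.

Below we apply (7) to continuations extended by at most two further cells, and then sum over the rectangles using (8). The accumulated power of $\Lambda$ is always at most

$$\Lambda^{b_j+(2n-1-j)+2}\le e .\tag{9}$$

Call an input in $E$ *clean at $j$* if it survives message $j$ and none of $c_{j+1},\dots,c_{2n-1}$ is fixed after that message.

*Step 3: the players do not get ahead of the path.* Let $D_j$ be the set of inputs in $E$ that survive message $j$ and are clean at all earlier times, but not at $j$. Then $D_j\subseteq E_j$. For such an input, let $I$ be the nonempty set of indices $i>j$ for which $c_i$ is fixed. These cells belong to the sender of message $j$, so $I\subseteq\{j+2,j+4,\dots\}$.

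Fix a $j$-rectangle and the set $I$, and count the possible continuations from left to right.

- At a position $i\in I$ there is at most one value, because $c_i$ is fixed.
- At a position $i$ with $i+1\in I$ there are at most $p$ values, because different values lead to different cells $c_{i+1}$.
- At every other position there are at most $m$ values.

Apply (7) to the positions outside $I$. Compared with the total $\rho^{n-b_j}$, each $i\in I$ contributes a factor $p/m$ at position $i-1$ and a factor of at most $1/\rho$ at position $i$. Note that $p/(m\rho)=p\rho$.

Assume for now that $np\rho\le1$. Summing over $I$ and using (8) and (9), we obtain

$$\mu(D_j)\le e\rho^n\big((1+p\rho)^n-1\big)\le e\rho^n\cdot2np\rho .\tag{10}$$

*Step 4: the players do not meet a stray state.* A stray state $s=(t,w,a)$ has the two cells $\alpha(t,w)$ and $\beta(s)$, and neither is read along the path. Let $D_j'$ be the set of inputs that are clean at $0,\dots,j$ and have a stray state with exactly one cell fixed after message $j$. Again $D_j'\subseteq E_j$.

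On a $j$-rectangle, each fixed cell together with its content determines at most one candidate for this state. The other cell of the candidate must take a value in a set of $\mu$-probability $\rho$ or $1/m\le\rho$. Apply (7) to this cell together with each continuation that avoids it and all fixed cells. With (8) and (9) this gives

$$\mu(D_j')\le e\rho^n\cdot p\rho .\tag{11}$$

*Step 5: the output.* Consider the inputs in $E$ that are never discarded, lie in no $D_j$ or $D'_j$, and for which the output $(s,s')$ is a solution. They are clean at all times, and the output is constant on each final rectangle.

If $(s,s')=(s_{n-1},s_n)$, then the output specifies the content of the unfixed cell $c_{2n-1}$. By (7)–(9), this case has probability at most $e\rho^n/m$.

Otherwise $s$ is stray. Its two cells belong to different players, so they cannot become fixed at the same message. Since no $D_j'$ occurs, both are unfixed at the end. Applying (7) to these two cells and the continuation shows that this case has probability at most $e\rho^n\cdot\rho/m$.

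We add the discarded probability, (10), (11) and the last two bounds, and divide by $\rho^n$. Since $1/m\le p\rho$, we obtain

$$\frac12\le\frac18+e\Big((2n-1)(2n+1)p\rho+\frac2m\Big)\le\frac18+5en^2p\rho .$$

Hence $p\ge\sqrt m/(37n^2)$. This also holds in the excluded case $np\rho>1$. Finally, the definition of $p$ gives $p=O\big(n^2(\ln Q+n\ln m)\big)$ with an absolute constant. □

We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $n,m\ge2$, and let $\varphi$ be $(n-1,N,r)$-composed on $\Delta$. If*

$$\sup_\Delta|\varphi-f|\le\frac1{40nm^{n+4}}\qquad\text{or}\qquad\sup_\Delta|\varphi-\widetilde f|\le\frac1{40nm^5},\tag{12}$$

*then*

$$\ln N+rn\ln m\ge\gamma\,\frac{\sqrt m}{n^4}.\tag{13}$$

**Proof.** Put $\Gamma=m^{-n}$ in the first case of (12) and $\Gamma=1/m$ in the second. As $M\le nm^4$, the error in (12) is at most $\Gamma/(40M)$. Therefore the Jensen gaps of $\varphi$ and of the approximated function differ by at most $\Gamma/20$ on $[0,1]^M$. Lemma 3.1 gives

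$$J_\varphi\le\Gamma/10\ \text{ on }\mathcal A,\qquad J_\varphi\ge19\Gamma/20\ \text{ on }\mathcal B.$$

By Theorem 2.2, a randomized $(2n-1,Q)$-bounded protocol finds a solution with probability at least $1/2$ on every input in $E$. By averaging, we can fix its random choices so that it succeeds with probability at least $1/2$ under $\mu(\cdot\mid E)$. Extend it arbitrarily to the inputs for which $o$ is not live. Lemma 3.2 yields

$$\ln Q+n\ln m\ge\gamma_0\sqrt m/n^4.$$

If $r>m$, then (13) is trivial for $\gamma\le1$. If $r\le m$, the definitions of $Q$, $Q_0$ and $\eta$ give $\ln Q\le\ln N+O(rn\ln m)$ with an absolute constant, and (13) follows. □

**Corollary 3.1.** *Let $\varphi$ be as in Theorem 3.1 and satisfy (12).*

*(a) If $n$ and $r$ are fixed, then $N\ge\exp(\Omega(M^{1/8}))$ as $m\to\infty$.*

*(b) If $n,r\le m^{1/16}$ and $m$ exceeds an absolute constant, then $N\ge\exp(\gamma m^{1/4}/2)$.*

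*With $n$ layers, $M+m$ atoms of arity one represent either target exactly.*

**Proof.** For (a), use $M\le nm^4$ in (13). In (b), the right-hand side of (13) is at least $\gamma m^{1/4}$, while $rn\ln m\le m^{1/8}\ln m$. The last assertion was noted in Section 1. □

**Remark 3.1.** Restrictions on both $N$ and $r$ are necessary. For $r=M$, the function $f$ is itself an atom. For $r=1$, each $H_{o,w}$ can be written as one maximum over the first action and all $m^m$ rules for the second action. Thus $f$ is $(n-1,m^{m+2}+M,1)$-composed. For fixed $n$ and $r$, the least possible value of $\ln N$ therefore lies between $\Omega(\sqrt m)$ and $O(m\ln m)$.

**Remark 3.2.** The accuracy required for the $1$-Lipschitz function $f$ is inverse polynomial in $M$ only when $n$ is bounded. The accuracy required for $\widetilde f$ is inverse polynomial for all $n$, but its definition contains the factor $m^{n-1}$. We do not know whether one can have a polynomial Lipschitz constant and an inverse polynomial accuracy together when $n$ is a power of $M$.

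**Remark 3.3.** Theorem 3.1 concerns explicit compositions. If a minimization over auxiliary variables is allowed, as in the lifted problem of [7], then $f(x)$ is the value of a single linear program with $M$ inequalities. The averaging in (3) also matters. The value of a deterministic dynamic program is a max-plus product of $n$ matrices, and balanced multiplication evaluates it with $O(\log n)$ layers and polynomially many atoms.

## 4 Applications

We consider the two fields of application discussed in [7]. Their functions appear first as building blocks of the approximation and then as the object to be approximated.

### 4.1 Fractional and entropy-like layers

The closures of the functions

$$(y_1,y_2)\mapsto\frac{\max\{y_1,0\}^2}{-y_2}\quad(y_2<0),\qquad (y_1,y_2)\mapsto y_1\ln\frac{y_1}{-y_2}\quad(y_1>0>y_2)$$

are atoms of arity two, for the cones $\mathbb R^2_+$ and $\{0\}\times\mathbb R_+$, respectively. The first produces ratios $h^2/l$ with $h\ge0$ convex and $l>0$ concave. The second produces Kullback–Leibler terms $h\ln(h/l)$ with $h$ affine and $l$ concave. Every convex increasing function from $\mathbb R$ to $\mathbb R$ is an atom of arity one. Theorem 3.1 with $r=2$ gives the following statement.

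**Corollary 4.1.** *Fix $n\ge2$. Let $\varphi$ be finite on $\Delta$ and be built, as in Definition 1.2, from $n-1$ layers of such ratios, Kullback–Leibler terms, convex increasing activation functions and maxima of these. If $\varphi$ satisfies (12), then it contains $\exp(\Omega(\sqrt m))$ atoms as $m\to\infty$.*

This covers input convex neural networks with $n-1$ hidden layers and skip connections, whose neurons are maxout units or have arbitrary convex increasing activations. A maxout unit counts as many atoms as it has arguments. The magnitudes of the weights play no role, and neither does the failure of the ratios and entropy terms to be Lipschitz continuous.

### 4.2 Entropy-regularized multistage problems

Replace each maximum $\max_ay_a$ in (3) by

$$\ln\sum_{a=1}^me^{y_a}=\max\Big\{\sum_aq_ay_a-\sum_aq_a\ln q_a:\ q\in\mathbb R^m_+,\ \sum_aq_a=1\Big\},$$

and denote the resulting function $V_o$ by $f_{\rm ent}$. It is the optimal value of the $n$-stage problem in which actions may be randomized and their Shannon entropy is added to the reward. Although $f_{\rm ent}$ is real analytic, it obeys the same lower bound on a sufficiently large simplex.

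**Corollary 4.2.** *Let $\lambda=40nm^{n+4}(1+n\ln m)$. If $\varphi$ is $(n-1,N,r)$-composed on $\lambda\Delta$ and $|\varphi-f_{\rm ent}|\le1$ there, then (13) holds.*

**Proof.** Each replacement raises the value of a maximum by at most $\ln m$, so $0\le f_{\rm ent}-f\le n\ln m$. The function $x\mapsto\varphi(\lambda x)/\lambda$ is $(n-1,N,r)$-composed on $\Delta$. Since $f$ is positively homogeneous, this function differs from $f$ on $\Delta$ by at most $(1+n\ln m)/\lambda$. Theorem 3.1 applies. □
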